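# Subsequences, Sparsity Rates, and a Short Proof of the Moving Target Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates from two network samples can be compared only if they estimate the same quantity. The moving target theorem of D'Amour and Airoldi gives conditions under which maximum likelihood fails this test: when a model has the wrong sparsity rate but still tracks the density of each sample, its estimand never settles. The original proof passes through the claim that the fitted density has the same order as the true density, although the error bound invoked for that claim controls the fitted density only from above.

In this paper, we prove the theorem as stated by choosing one subsequence. The proof uses only the definitions, dispenses with two of the four numbered conditions, and shows that no parameter value can recur infinitely often. We also show that the stated definition of a sparsity rate is so demanding that no sparse process meets it. With the definition relaxed to admit sparse processes, a one-line computation proves the theorem except at one value of its constant. At that value we give a counterexample.

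## Contents

1. Introduction
2. Superpopulations and Effective Estimands
3. Sparsity Rates
4. Main Result: The Target Moves
5. Discussion

Appendix A. Proof of Proposition 2

## 1 Introduction

Network models are often fitted to several samples from one population so that the estimates can be compared or pooled. If the model is misspecified, each fit aims at the parameter that best approximates the law of its own sample. These parameters need not agree.

D'Amour and Airoldi [3, Theorem 2] trace one source of disagreement to sparsity. Their theorem concerns the ratio of the expected edge density under the model to the expected edge density under the truth. Sparsity misspecification means that, for each fixed parameter, this ratio tends to $0$ or $\infty$ as the sample grows. We show that a parameter targeted infinitely often would have a ratio tending to $1$ along a subsequence. This contradiction is the whole proof.

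### 1.1 A running example: a network with hubs

Let the actors be $1,2,\dots$, and let the pairs $i<j$ have independent outcomes in $\{0,1,2\}$. Here $0$ means no interaction, while $1$ and $2$ are two types of interaction. The true law is

$$\mathbb P_0(Y^{ij}=1)=\mathbb P_0(Y^{ij}=2)=\tfrac12\,2^{-i}. \tag{1}$$

Actors with small labels are hubs. In Section 4.2 we fit two families with the wrong sparsity rate to this process. The target moves for one and stays fixed for the other.

### 1.2 Related work

The closest work is [3], which supplies the theorem, the definitions, and the idea of comparing the fitted density with the density under one fixed parameter. We know of no other proof. The argument there first deduces, from a density error of at most the true order, that the fitted density has exactly that order. This deduction needs more justification: a fitted density of much smaller order also has an error of the true order. Our proofs avoid this step.

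The use of one infinite process to link finite network samples follows Shalizi and Rinaldo [7]. Crane and Dempsey [2] discuss how such links depend on the sampling scheme. Maximum likelihood under misspecification is classical [8], and Graham [4] treats it for logistic regression on sparse bipartite networks.

It is also known that limits in an infinite graph can depend on how vertices are added. Orbanz and Roy [5] warn that the order of generation can affect the rate of edge growth, and Bonato et al. [1] study dependence on the chain of subgraphs for other graph densities. The extraction in our appendix is the standard one used to prove the infinite form of Ramsey's theorem [6]. No result from these papers is needed in our proofs.

### 1.3 Contributions

Sections 2 and 3 collect the definitions. In Section 4 we prove the theorem of [3] under its stated hypotheses, with a stronger conclusion (Theorem 1). This proof does not depend on anything that follows it.

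The rest of Section 4 concerns the theorem's scope. Theorem 2 handles rates defined along a single sequence of samples, which is the setting needed for sparse populations. It has one exceptional case, and Proposition 1 shows that the conclusion can fail there. Proposition 2 explains why the original definition must be relaxed to cover sparse populations.

### 1.4 Technical notes

Samples are finite and have at least two actors. An *increasing sequence* is a sequence of samples that increases strictly under inclusion. Covariates, if present, are held fixed.

As in [3], the maximizers below are assumed to exist. If one is not unique, we select it by a rule depending only on the set of maximizers and read the hypotheses for that selection. Different selected values then come from different sets of maximizers.

## 2 Superpopulations and Effective Estimands

Let $\mathbb V$ be a countably infinite set of actors. A random graph process assigns an outcome $Y^{ij}$ to each unordered pair of actors, and $Y_V$ denotes its restriction to a sample $V$. We write $\mathbb P_0$ for the true law and $\{\mathbb P_\theta\}_{\theta\in\Theta}$ for the model family. The subscript $0$ always refers to the truth.

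The *effective estimand* of the maximum likelihood estimator (MLE) on $V$ is

$$\bar\theta_V=\arg\max_{\theta\in\Theta}\ \mathbb E_0\log\mathbb P_{\theta,V}(Y_V).$$

The stability requirement of [3] is the following.

**Criterion 1.** *The effective estimand $\bar\theta_V$ is the same for all samples $V$.*

## 3 Sparsity Rates

The expected density of a sample under $\mathbb P_\theta$ is

$$d_\theta(V)=\binom{|V|}{2}^{-1}\sum_{\{i,j\}\subset V}\mathbb P_\theta(Y^{ij}\ne0),$$

and $d_0(V)$ is defined likewise. In [3] these are written $\mathbb E_\theta D(Y_V)$ and $\mathbb E_0D(Y_V)$. The next three definitions are Definitions 3–5 of that paper.

**Definition 1 (Sparse process).** *The true process is* sparse *if $\sup_{|V|>n}d_0(V)\to0$ as $n\to\infty$.*

**Definition 2 (Sparsity rate).** *A positive sequence $\epsilon_0(n)$ is a* sparsity rate *of the true process if there is a constant $c\in(0,\infty)$ such that every increasing sequence $(V_n)$ satisfies*

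$$\frac{d_0(V_n)}{\epsilon_0(n)}\to c. \tag{2}$$

**Definition 3 (Sparsity misspecification).** *The family is* sparsity misspecified *if, along every increasing sequence $(V_n)$,*

$$\frac{d_\theta(V_n)}{d_0(V_n)}\to0\ \text{ or }\ \infty\qquad\text{for each }\theta\in\Theta. \tag{3}$$

## 4 Main Result: The Target Moves

Given an increasing sequence $(V_n)$, write the error in the fitted density as

$$\delta(n)=\bigl|d_{\bar\theta_{V_n}}(V_n)-d_0(V_n)\bigr|.$$

**Definition 4 (Responsiveness).** *The model is* responsive *to the density if $\delta(n)\to0$ along every increasing sequence.*

We list all the hypotheses of [3, Theorem 2] for ease of comparison.

**Theorem 1 (Moving target theorem).** *Fix an increasing sequence $(V_n)$, and let the true process have sparsity rate $\epsilon_0(n)$. Assume:*

*(M1) $d_0(V_n)>0$ for some $n$.*

*(M2) The family is sparsity misspecified.*

*(M3) The model is responsive to the density.*

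*(M4) $(\delta(n)+\epsilon_0(n))/\epsilon_0(n)\to C$ for a finite constant $C$.*

*Then no value occurs infinitely often in the sequence $(\bar\theta_{V_n})$. In particular, each $n$ is followed by an $n'>n$ with $\bar\theta_{V_{n'}}\ne\bar\theta_{V_n}$, and the MLE violates Criterion 1. Conditions (M1) and (M4) may be omitted.*

*Proof.* Suppose that $\bar\theta_{V_k}=\theta$ for infinitely many $k$. By (M3), we can choose $k_1<k_2<\cdots$ among these indices with $\delta(k_n)\le\epsilon_0(n)/n$. The samples $W_n=V_{k_n}$ form an increasing sequence, so $d_0(W_n)/\epsilon_0(n)\to c>0$ by Definition 2. Hence

$$\left|\frac{d_\theta(W_n)}{d_0(W_n)}-1\right|=\frac{\delta(k_n)}{d_0(W_n)}\le\frac1n\cdot\frac{\epsilon_0(n)}{d_0(W_n)}\to0,$$

which contradicts (M2). □

### 4.1 Rates along a single sequence

The proof above uses the requirement that Equation 2 hold along *every* increasing sequence. As Section 4.3 shows, no sparse process meets this requirement. For sparse populations, it is natural to ask for a rate only along the sequence being sampled. The proof in that setting is also short.

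**Theorem 2 (Moving target along one sequence).** *Suppose that Equation 2, Equation 3, and (M4) hold along one increasing sequence $(V_n)$. If a value $\theta$ occurs infinitely often in $(\bar\theta_{V_n})$, then*

$$\frac{d_\theta(V_n)}{d_0(V_n)}\to0\qquad\text{and}\qquad C=1+c.$$

*In particular, the conclusions of Theorem 1 hold whenever $C\neq1+c$.*

*Proof.* Along the indices with $\bar\theta_{V_n}=\theta$, Equation 2 and (M4) give

$$\left|\frac{d_\theta(V_n)}{d_0(V_n)}-1\right|=\frac{\delta(n)}{d_0(V_n)}\to\frac{C-1}{c}<\infty.$$

The limit in Equation 3 must therefore be $0$, and so $(C-1)/c=1$. □

**Remark 1.** *The exceptional case requires the fitted model to predict a vanishing fraction of the true number of interactions along the recurring indices. It cannot occur if $\delta(n)=o(\epsilon_0(n))$, or if the fitted density has the true order, as the original proof asserts. Nor can it occur if every limit in Equation 3 is $\infty$. Thus Theorem 2 needs no condition on $C$ for dense models fitted to sparse populations, which are the principal examples in [3, Sections 3.3 and 4.1].*

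### 4.2 Example: two models for the hub network

We return to the process in Equation 1. Its expected number of nonzero outcomes in $V$ is

$$e_0(V)=\sum_{i\in V}2^{-i}\,\#\{j\in V:j>i\}\le|V|.$$

Thus $d_0(V)\le2/(|V|-1)$, and the process is sparse. The count in the $i$th term lies between $|V|-i$ and $|V|$. Dominated convergence therefore gives, along every increasing sequence,

$$\frac{e_0(V_n)}{|V_n|}\to s,\qquad s=\sum_{i\in\bigcup_nV_n}2^{-i}\in(0,1]. \tag{4}$$

If $|V_n|=n$ for $n\ge2$, then Equation 2 holds with $\epsilon_0(n)=1/n$ and $c=2s$. The constant equals $2$ for every such sequence that exhausts the actors.

**A model whose target moves.** Take independent pairs with $\mathbb P_\theta(Y^{ij}=1)=\mathbb P_\theta(Y^{ij}=2)=\theta/2$, where $\theta\in(0,1)$. Here $d_\theta(V)=\theta$, so every limit in Equation 3 is $\infty$. The effective estimand is $\bar\theta_V=d_0(V)$, which gives $\delta(n)=0$ and $C=1$. Theorem 2 applies, and indeed $\bar\theta_{V_n}\sim2s/n$.

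**A model whose target stays fixed.** Now take independent pairs $i<j$ with

$$\mathbb P_\theta(Y^{ij}=1)=\theta\,2^{-j},\qquad\mathbb P_\theta(Y^{ij}=2)=(1-\theta)\,2^{-j},\qquad\theta\in(0,1). \tag{5}$$

**Proposition 1.** *For the truth in Equation 1, the family in Equation 5 satisfies (M1)–(M3). Along every increasing sequence with $|V_n|=n$, it also satisfies (M4) with $\epsilon_0(n)=1/n$ and $C=1+c$. Nevertheless, $\bar\theta_V=1/2$ for every sample $V$.*

*Proof.* Condition (M1) is immediate. Under any $\theta$, the expected number of nonzero outcomes in a sample is at most $\sum_{j\ge2}(j-1)2^{-j}=1$. Since $e_0(V_n)\to\infty$ by Equation 4, we have $d_\theta(V_n)/d_0(V_n)\to0$ along every increasing sequence. This is (M2).

Up to a finite term free of $\theta$, the expected log-likelihood is

$$\tfrac12\,e_0(V)\log\bigl(\theta(1-\theta)\bigr),$$

whose unique maximizer is $1/2$. It follows that $\delta(n)\sim d_0(V_n)\to0$, which gives (M3). When $|V_n|=n$, it also gives $\delta(n)/\epsilon_0(n)\to c$, which is (M4) with $C=1+c$. □

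The exception in Theorem 2 therefore cannot be removed. The same example refutes the version of Theorem 1 in which Definition 2 ranges only over exhausting sequences with $|V_n|=n$.

### 4.3 Scope of the original definition

One might instead read Definition 2 as ranging over all increasing sequences with $|V_n|=n$, keeping a common constant. Even this weaker requirement excludes sparse processes.

**Proposition 2.** *Suppose that Equation 2 holds, with the same $c\in(0,\infty)$, for all increasing sequences satisfying $|V_n|=n$ for $n\ge2$. Then $\epsilon_0(n)$ has a positive limit. In particular, the true process is not sparse.*

We give the proof in Appendix A.

The moving target theorem also holds under this reading. By Proposition 2 and (M3), the constant in (M4) is $C=1$, so Theorem 2 applies.

## 5 Discussion

The original argument in [3] is already brief, so the simplification lies in what must be assumed and established. The proof of Theorem 1 needs neither (M1) nor (M4), and it never determines the order of the fitted density along the full sequence. It consists of one choice of indices and one inequality.

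Three points delimit the result.

- With the definitions as stated in [3], the theorem holds in full. Those definitions, however, assign a rate only to processes that are not sparse.

- With a rate required only along the sampled sequence, the unrestricted statement is false. Theorem 2 proves it for every $C\ne1+c$, and for every $C$ when all members of the family are too dense. This is the form to use for sparse populations.

- Like the original theorem, these results assert that the target changes, without bounding the size of the change. Such a bound would require a metric on $\Theta$ and assumptions on how the density depends on $\theta$.

## A Proof of Proposition 2

Write $p(u,v)=\mathbb P_0(Y^{uv}\ne0)$. By compactness of $[0,1]$ and a diagonal argument, there are distinct actors $u_1,u_2,\dots$ such that $q(u)=\lim_jp(u,u_j)$ exists for every actor $u$. After passing to a subsequence, $q(u_j)$ converges to some $q_*\in[0,1]$. Choosing a further subsequence one term at a time, we may assume

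$$|q(u_j)-q_*|\le2^{-j}\ \text{ for all }j,\qquad|p(u_i,u_j)-q(u_i)|\le2^{-j}\ \text{ for all }i<j. \tag{6}$$

For $k\ge0$ and $n\ge2$, set

$$e_{k,n}=\sum_{k<i<j\le k+n}p(u_i,u_j),\qquad a_n=c\,\epsilon_0(n)\binom n2.$$

The hypothesis, applied to the samples $\{u_{k+1},\dots,u_{k+n}\}$, says that

$$e_{k,n}/a_n\to1\qquad\text{for each fixed }k. \tag{7}$$

Equation 6 gives $|p(u_i,u_j)-q_*|\le2^{-i}+2^{-j}$. Each index occurs in $n-1$ pairs of the sum, so

$$\left|e_{k,n}-q_*\binom n2\right|\le n\,2^{-k}. \tag{8}$$

Equations 7 and 8 imply $c\,\epsilon_0(n)\to q_*$. It remains to rule out $q_*=0$.

Suppose that $q_*=0$. The same two equations give $\limsup_na_n/n\le2^{-k}$ for every $k$. Hence $a_n/n\to0$, and so $e_{0,n}/n\to0$. For each fixed $i$,

$$\frac{e_{0,n}}n\ge\frac1n\sum_{j=i+1}^np(u_i,u_j)\to q(u_i),$$

so $q(u_i)=0$. Equation 6 now gives $p(u_i,u_j)\le2^{-j}$ for $i<j$, and Equation 7 yields

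$$\limsup_na_n\le\sum_{j>k}j\,2^{-j}\qquad\text{for every }k.$$

Thus $a_n\to0$, and so $e_{0,n}\to0$. But $e_{0,n}$ is nonnegative and nondecreasing in $n$, so it vanishes identically. This contradicts Equation 7.

Therefore $q_*>0$ and $\epsilon_0(n)\to q_*/c>0$. Along any increasing sequence with $|V_n|=n$ we then have $d_0(V_n)\to q_*$, so the process is not sparse. □
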